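# Two Students per Teacher: Tight Time and Width Bounds for Training and Pruning a Soft-Routed Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) models are trained by optimizing routers and experts together. For a sigmoid-routed MoE with cubic experts in dimension $d$, Liao and Kyrillidis (2025) state that gradient flow recovers all $k$ teacher experts in time $O(\sqrt d)$ from order $k\log k$ students, and that pruning then removes the rest. We keep their model, initialization and pruning rule, and take $d$ polynomially large in the widths. We show that the stated time cannot be attained. For large $k$, at every width $m\ge k$, only $\Theta(k^{1/4}\log^{3/8}k)$ teachers are recovered before a plateau of length of order $d$. We then solve the dynamics beyond the plateau. If pruning is repeated during training, each remaining teacher is recovered at an explicit time of order $d$, at the cost of two students. This procedure reaches zero loss above the sharp width threshold $2k-(c_\star+o(1))k^{1/4}\log^{3/8}k$, with $c_\star$ explicit, and fails permanently below it.

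## 1 INTRODUCTION

An MoE layer combines several expert networks with weights chosen by a router. The two parts are trained jointly, so every expert responds both to the target and to the errors of the other experts. This coupling makes it hard to say how many experts are needed and how long training takes.

Liao and Kyrillidis (2025) propose a teacher-student model in which both questions can be posed exactly. Their account has three stages: sequential feature learning, greedy pruning, and fine-tuning. It uses $m\ge Ck\log(k/\delta)$ students and time $O(\sqrt d)$. We ask for the best possible values of these two quantities.

**Contributions.** We describe the trajectory through two greedy matchings computed from the initialization.

- **The time must increase to order $d$.** Most students first cancel in pairs. Gradient flow then sits on a plateau whose length we find, including the leading constant. This contradicts Theorem 1 of Liao and Kyrillidis (2025) as stated.
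- **Cancelled pairs still learn.** A pair drifts to a missed teacher and opens, and the pruning rule then deletes exactly one of its members. This gives global convergence from the original initialization.
- **The width can decrease to about $2k$.** For every $k$, it suffices that $m\ge 2k+C\sqrt{\log(1/\delta)}$. For large $k$ we locate the threshold to second order.

**Notations.** We write $\bar v=v/|v|$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ of functions are those of $L^2(\mathcal N(0,I_d))$. An *overlap* is the inner product of two normalized weight vectors. The symbols $C,c,O(\cdot)$ involve absolute constants. The symbols $\tilde O,\tilde\Theta,\lesssim$ also hide a fixed power of the parameter $\Lambda$ defined in Section 3.

## 2 RELATED WORKS

**Theory of Mixture-of-Experts.** Chen et al. (2022) analyze top-1 routing, Kawata et al. (2025) a staged training algorithm, and Candocia et al. (2026) Gaussian-gated linear experts. The closest work is Liao and Kyrillidis (2025). We take from it the model, the pruning rule and the plan of tracking overlaps through a Hermite expansion.

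**Feature Learning of Neural Networks.** Escape times from random initialization are governed by the information exponent (Ben Arous et al., 2021). Şimşek et al. (2025) study several neurons under the correlation loss, where neurons do not interact. Greedy selection of student-teacher pairs appears in Ben Arous et al. (2024) and Ren et al. (2025). Yarotsky et al. (2026) reduce a tensor gradient flow with vanishing initialization to a bipartite greedy matching, and we borrow their word *clock*. Our first matching also has student-student edges, and our second acts on pairs of students.

Zhou et al. (2026) treat interacting neurons with even activations, and Xu and Du (2023) show that extra neurons can slow local convergence. That two nearly cancelling neurons implement a derivative is observed by Martinelli et al. (2025).

## 3 PRELIMINARY AND SET-UP

**Student and teacher models.** Let $\sigma$ be the sigmoid, $He_3(t)=t^3-3t$, and
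$$h(v,w)(\mathbf x)=\sigma(\bar v^\top\mathbf x)\,He_3(\bar w^\top \mathbf x).$$
The student is $f=\sum_{i\le m}h(v_i,w_i)$. The teacher is $f^\star=\sum_{a\le k}h(v_a^\star,w_a^\star)$, where the $2k$ teacher vectors are orthonormal. We call each summand a student or a teacher, with router $v$ and expert $w$. Put $\kappa_1=\mathbb E\,\sigma(Z)^2$ for $Z\sim\mathcal N(0,1)$.

**Training.** We run gradient flow on $L=\frac12\|f-f^\star\|^2$. Initially $w_i,\hat v_i\sim\mathcal N(0,I_d/d)$ are independent, and $v_i$ is the projection of $\hat v_i$ orthogonal to $w_i$.

**Pruning.** The pruning routine deletes the student whose deletion gives the smallest loss, and repeats while this strictly lowers the loss. Fix $\delta\in(0,1/2)$ and set
$$N=m+k,\qquad \Lambda=(N/\delta)^{C_0},\qquad T_1=\Lambda\sqrt d .$$
Throughout, $d\ge\Lambda^{C_1}$, where $C_0,C_1$ are large absolute constants. The procedure *train-and-prune* runs gradient flow and calls the routine at times $T_1,T_1+1,T_1+2,\dots$. Liao and Kyrillidis call it once.

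## 4 MAIN RESULT: FEATURE LEARNING IN TWO ROUNDS

**First matching.** Using the initial weights, give student-teacher and student-student edges the scores
$$X_{ia}=\bar w_i\cdot w_a^\star,\qquad X_{ij}=-2\,\bar w_i\cdot\bar w_j .$$
Scan the edges of positive score in decreasing order, and accept an edge if both endpoints are still free. An accepted edge $e$ has clock $t_e=2/(9X_e)$.

Let $r$ be the number of accepted student-teacher edges. The other $k-r$ teachers are *missed*. The $q$ accepted student-student edges are *dipoles*. There remain $\ell=m-r-2q$ unmatched students.

**Second matching.** For a dipole $A=\{i,j\}$ and a missed teacher $a$, define
$$Y_{Aa}=\frac1{\sqrt2}\left(\frac{X_{ia}}{1-X_{ia}/X_{ij}}-\frac{X_{ja}}{1-X_{ja}/X_{ij}}\right),\qquad \tau_{Aa}=\frac{4\kappa_1}{9\,Y_{Aa}^2}.$$
Match dipoles to missed teachers greedily in increasing order of $\tau_{Aa}$. Let $\tau_{\min}$ be the smallest of these clocks, or $\infty$ if there are none.

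A student *recovers* a teacher when their normalized parameters are within $\tilde O(1/d)$. Students $i,j$ *cancel* when $|\bar v_i-\bar v_j|+|\bar w_i+\bar w_j|=\tilde O(1/d)$.

**Theorem 1.** *With probability at least $1-\delta$, all $t_e$ are $\tilde\Theta(\sqrt d)$, all $\tau_{Aa}$ are $\tilde\Theta(d)$, and train-and-prune behaves as follows.*

- *(First round) For each edge $e$ of the first matching, at time $(1+\tilde O(d^{-1/4}))t_e$ its student recovers its teacher, or its two students cancel. The call at $T_1$ deletes exactly the unmatched students.*
- *(Plateau) For $t\le\tau_{\min}/2$, every overlap between a student and a missed teacher is $\tilde O(d^{-1/2})$.*
- *(Second round) For each edge $(A,a)$ of the second matching, at time $(1+\tilde O(d^{-1/10}))\tau_{Aa}$ one student of $A$ is deleted and the other recovers $a$. There are no other deletions, and recovered teachers stay recovered.*
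- *(Limit) If $m\ge 2k-r+\ell$, the loss then tends to zero exponentially fast, and each teacher is the limit of exactly one student. Otherwise only $r+q<k$ students survive, and $k-r-q$ teachers are never recovered.*

**Comparison with the earlier statement.** In the proof of Lemma 7 of Liao and Kyrillidis (2025), the sum $\sum_r\lambda_{i,r,5}I^{(2)}_{r,j}$ is replaced by its $r=i$ term and a third-order error. The $r=j$ term is of second order, because $I^{(2)}_{j,j}=1$, and it drives the cancellation. Their simulation at $d=1000$ reports one-to-one recovery. That dimension is far below the range of our theorem, and we ran no experiments.

### 4.1 Guided by the Dipoles: A Proof Sketch of Theorem 1

**Cancellation.** Near initialization every score obeys $\dot X\approx\frac92X^2$. A student-student score carries a factor 2 because both endpoints move. When a score blows up, its endpoints cancel in the residual and stop attracting other students.

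**Slow drift.** A missed teacher at overlap $y$ pulls the two members of a dipole apart by order $y^2$. The opened dipole then feels a net force, and $\dot y\approx\frac9{8\kappa_1}y^3$. It behaves like a neuron with information exponent four, whichever sign $y$ has.

**Capture.** Once $y$ is of constant size, the dipole and the teacher follow a system of four angles. We find an invariant polytope for this system. At every possible limit point, deleting one particular student lowers the loss.

## 5 TIME AND WIDTH THRESHOLDS

By Lemma 1 below, $(r,\ell)$ agrees on the event of Theorem 1 with the outcome for independent scores $X_{ia}\sim\mathcal N(0,1)$ and $X_{ij}\sim\mathcal N(0,4)$. Put
$$r_k=c_\star k^{1/4}\log^{3/8}k,\qquad c_\star=\frac{(4\pi)^{3/8}}2\int_0^\infty e^{-s}\Big(\int_0^{s^{1/4}}e^{-t^4}dt\Big)^{-1}ds .$$

**Theorem 2.** *For independent Gaussian scores, $\Pr(\ell\ge j)\le e^j2^{-j(j-1)/4}$ for all $m,k$ and $j\ge2$. As $k\to\infty$, uniformly in $m\ge k$, we have $\Pr(\ell=0)\to1$ and $r/r_k\to1$ in probability.*

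The proof is in Appendix B. In the asymptotic statements below, $k\to\infty$ and $\delta\to0$.

**Corollary 1 (Time).** *For any $m\ge k$, with probability tending to one, gradient flow without pruning has overlaps $\tilde O(d^{-1/2})$ with all but $(1+o(1))r_k$ teachers until time $\tau_{\min}/2=\tilde\Theta(d)$. At time $(1+o(1))\tau_{\min}$, some expert has overlap above $0.79$ with a missed teacher.*

*Proof.* If $\ell=0$, the flow agrees with train-and-prune until the first deletion of the second round. The overlap at that deletion is bounded in Step 4 of Appendix A.5. ∎

**Corollary 2 (Width).** *For every $k$, if $m\ge2k+C\sqrt{\log(1/\delta)}$, then with probability at least $1-2\delta$ train-and-prune recovers all teachers in time $\tilde O(d)$ and converges to zero loss. For fixed $\gamma>0$, its success probability tends to one if $m\ge2k-(1-\gamma)r_k$, and to zero if $m\le 2k-(1+\gamma)r_k$.*

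*Proof.* Insert Theorem 2 into the criterion $m\ge2k-r+\ell$. If $m<k$, failure is automatic. ∎

## 6 CONCLUSION

In this model, feature learning takes time of order $d$, and most of it is done by cancelled pairs. Two questions remain open.

**Training without pruning.** The width lower bound concerns train-and-prune. Without deletions the second student of a dipole might be reused, and we do not determine the limit of that flow.

**Smaller dimension and SGD.** We have not optimized $C_1$ or analyzed gradient noise.

## References

- G. Ben Arous, C. Gerbelot, V. Piccolo (2024). Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
- A. Candocia, A. Varma, M. Davenport (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.
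- Z. Chen, Y. Deng, Y. Wu, Q. Gu, Y. Li (2022). Towards understanding mixture of experts in deep learning. arXiv:2208.02813.
- R. Kawata, K. Matsutani, Y. Kinoshita, N. Nishikawa, T. Suzuki (2025). Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. arXiv:2506.01656.
- J. Kingman (1982). The coalescent. *Stochastic Process. Appl.* 13.
- T. Kurtz (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* 7.
- F. Liao, A. Kyrillidis (2025). Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.
- F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner, J. Brea (2025). Flat channels to infinity in neural loss landscapes.
- Y. Ren, E. Nichani, D. Wu, J. Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
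- B. Şimşek, A. Bendjeddou, D. Hsu (2025). Learning Gaussian multi-index models with gradient flow. arXiv:2411.08798.
- W. Xu, S. Du (2023). Over-parameterization exponentially slows down gradient descent for learning a single neuron. arXiv:2302.10034.
- D. Yarotsky, E. Golikov, Y. Gusev (2026). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
- M. Zhou, W. Xu, S. Du, M. Fazel (2026). Learning orthogonal multi-index models beyond small initialization. arXiv:2609.10879.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Conventions and Initialization Property

Put $\varepsilon=d^{-1/2}$. The constant $C_1$ is chosen last, so each positive power of $\varepsilon$ below dominates the hidden powers of $\Lambda$. Differential inequalities for norms hold almost everywhere.

Since $h(v,-w)=-h(v,w)$, we represent teacher $a$ by the frozen particle $z_a=(v_a^\star,-w_a^\star)$. Students are particles $z_i=(\bar v_i,\bar w_i)$, and we drop the bars. The residual is $R=f-f^\star=\sum_\alpha h(z_\alpha)$. Scale invariance conserves the weight norms, so
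$$\dot z_\alpha=-M_\alpha\nabla\Phi(z_\alpha),\qquad \Phi=\langle R,h(\cdot)\rangle .$$
Here $M_i$ multiplies each half of the vector by the corresponding inverse squared initial norm, and $M_a=0$. Write $\iota_\alpha=v_\alpha\cdot w_\alpha$. An edge $e=\{\alpha,\beta\}$ containing $\nu_e\in\{1,2\}$ students has score $X_e=-\nu_e\,w_\alpha\cdot w_\beta$.

**Lemma 1.** *With probability at least $1-\delta$:*

1. *All initial overlaps of distinct vectors, and all $\|M_i-I\|$, are at most $\Lambda\varepsilon$ in size.*
2. *The numbers $0$ and $X_e$ differ pairwise by at least $\varepsilon/\Lambda$. So do the numbers $0$ and $|Y_{Aa}|$.*
3. *The first matching equals that of a coupled family of independent Gaussian scores.*

*Proof.* Item 1 fails with probability $O(N^2/\Lambda^2)$ by Chebyshev's inequality.

Apply Gram–Schmidt to $w_1^\star,\dots,w_k^\star,w_1,\dots,w_m$. The coordinates $G$ of each unnormalized $\sqrt d\,w_i$ along the earlier basis vectors are independent standard Gaussians. With $\Lambda_0=\Lambda^{1/5}$, all satisfy $\Lambda_0^{-1}\le|G|\le\Lambda_0$ outside probability $O(N^2/\Lambda_0)$. Each expert overlap is then $\varepsilon G+\tilde O(\varepsilon^2)$.

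The Gaussian scores have gaps $2\varepsilon/\Lambda$ outside probability $O(N^4/\Lambda)$. For $i\in A$, the variable $G_{ia}$ enters $Y_{Aa}$ and no $Y_{Bb}$ with $B\cap A=\emptyset$ or $b\neq a$. As a function of $G_{ia}$, the Gaussian version of $Y_{Aa}/\varepsilon$ is injective, with derivative at least $c\Lambda_0^{-4}$ in size. A union bound over all index choices gives the second family of gaps outside probability $O(N^6\Lambda_0^4/\Lambda)$.

Passing to the true overlaps changes all these numbers by $\tilde O(\varepsilon^2)$. The total failure probability is at most $\delta$ for large $C_0$. ∎

We work on this event. The greedy rule gives $X_{ia}<X_{ij}$ for a dipole $\{i,j\}$ and a missed teacher $a$. Hence $\varepsilon/\Lambda\le|Y_{Aa}|\le3\Lambda^3\varepsilon$. The clocks therefore have the stated orders, and $t_e\le\frac29T_1$.

### A.2 Hermite Expansion and Nearly Cancelling Pairs

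Let $\kappa(\xi)=\mathbb E\,\sigma(Z)\sigma(Z')$ for standard Gaussians with correlation $\xi$, so that $\kappa(1)=\kappa_1$. Gaussian integration by parts gives $\kappa^{(j)}(\xi)=\mathbb E\,\sigma^{(j)}(Z)\sigma^{(j)}(Z')$. Since $\sigma-\frac12$ is odd, $\kappa-\frac14$ is an odd power series with nonnegative coefficients. Also $(1-t^2/4)/4\le\sigma'(t)\le1/4$ and $\sigma''(t)^2\le1/108$. Hence
$$\tfrac3{16}\le\kappa\le\tfrac5{16},\qquad\tfrac9{256}\le\kappa'\le\tfrac1{16},\qquad|\kappa''|\le\tfrac1{108}.\tag{1}$$

**Lemma 2.** *For particles $z=(v,w)$ and $z'=(v',w')$, put $g=w\cdot w'$, $\xi=v\cdot v'$ and $\mathbf n=(v\cdot w,\,v'\cdot w',\,v\cdot w',\,v'\cdot w)$. Then*
$$K(z,z'):=\langle h(z),h(z')\rangle=6\kappa(\xi)g^3+\sum_{j=1}^3g^{3-j}Q_j(\xi,\mathbf n),$$
*where $Q_j$ is a homogeneous polynomial of degree $2j$ in $\mathbf n$ with coefficients smooth on $[-1,1]$. Moreover $\|h(z)\|^2=S(v\cdot w)$, where $S$ is smooth and even, $S(0)=6\kappa_1$ and $S''(0)>0$.*

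*Proof.* Shifting $\mathbf x$ by $sw+tw'$ gives
$$\mathbb E\big[\sigma(v^\top\mathbf x)\sigma(v'^\top\mathbf x)e^{sw^\top\mathbf x-s^2/2}e^{tw'^\top\mathbf x-t^2/2}\big]=e^{stg}\,\mathbb E\big[\sigma(v^\top\mathbf x+sn_1+tn_3)\,\sigma(v'^\top\mathbf x+sn_4+tn_2)\big].$$
The kernel is 36 times the coefficient of $s^3t^3$. The function $S$ is even because $He_3^2$ is. Integration by parts gives
$$S''(0)=\mathbb E(\sigma^2)''\cdot\mathbb E(He_3^2)''=36\,\mathrm{Cov}\big((\sigma(Z)-\tfrac12)^2,Z^2\big).$$
This is positive because both arguments increase with $|Z|$. ∎

We use two consequences.

- **(K1)** If the six overlaps and the deviations of the norms from one are $O(\rho)$, then $K=\frac32(w\cdot w')^3+E$ with $\|D^jE\|=O(\rho^{4-j})$ for $j\le3$.
- **(K2)** Let $V\perp W$ be subspaces. When the particles lie in $V\times W$, so do the gradients of $K$ and $S$. This holds because their derivatives in $\mathbf n$ vanish at $\mathbf n=0$.

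Near the unit spheres, the derivatives of $h$ of each fixed order are bounded in $L^2$, uniformly in $d$. Put $H=Dh^*Dh$. Take $v\perp w$ and a tangent vector $(b_0w+b,\,a_0v+a)$ with $a,b\perp v,w$. With $x_1=v^\top\mathbf x$ and $x_2=w^\top\mathbf x$, its image under $Dh$ is
$$\big[b_0\sigma'(x_1)x_2He_3(x_2)+3a_0x_1\sigma(x_1)He_2(x_2)\big]+\sigma'(x_1)He_3(x_2)\,b^\top\mathbf x+3\sigma(x_1)He_2(x_2)\,a^\top\mathbf x .$$
The three summands are orthogonal, and the two functions in the bracket are linearly independent. Therefore
$$H\succeq c\ \text{ on the tangent space},\qquad H(0,a)=\lambda(0,a),\quad\lambda=18\kappa_1.\tag{2}$$

Consider a pair $A=\{\alpha,\beta\}$ with $\alpha$ a student. Put $z=z_\alpha$, $z'=(v_\beta,-w_\beta)$, $M=M_\alpha$ and $M'=M_\beta$. The pair contributes $R_A=h(z)-h(z')$ to the residual, and its *opening* is $\Delta=z-z'$. Let
$$\Phi^o=\langle R-R_A,h(\cdot)\rangle,\qquad F=|\nabla\Phi^o(z)|+|\nabla\Phi^o(z')|.$$
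Since $\dot z'=M'\nabla\Phi(z')$, Taylor expansion gives
$$\dot\Delta=-(M+M')H(z)\Delta-M\nabla\Phi^o(z)-M'\nabla\Phi^o(z')+O(|\Delta|^2).\tag{3}$$
If $\beta$ is a teacher, the *centre* of the pair is the fixed point $p=z'$. Otherwise put $\bar M=(M^{-1}+M'^{-1})^{-1}$ and $p=\bar M(M^{-1}z+M'^{-1}z')$, so that
$$\dot p=-\bar M\big(\nabla\Phi(z)-\nabla\Phi(z')\big).\tag{4}$$

**Lemma 3.** *There is an absolute $r_0>0$ such that the following hold while $|\Delta|,|\iota_\alpha|\le r_0$.*

1. *$\frac d{dt}|\Delta|\le-c|\Delta|+CF$.*
2. *Let $V\perp W$ be fixed, with $z'\in V\times W$ if $\beta$ is a teacher. Let $\zeta$ be the distance of the students of $A$ from $V\times W$, in the norm weighted by $M^{-1},M'^{-1}$. While $\zeta\le r_0$, we have $\dot\zeta\le C|\Delta|\zeta+CF$.*

*Proof.* The opening is tangent at $z$ up to $O(|\Delta|^2)$. Item 1 follows from (2), (3) and the Lipschitz continuity of $H$.

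For item 2, project the pair onto $V\times W$. By (K2), the gradient of $\frac12\|R_A\|^2$ has no normal component at the projection. Along the projecting segment, the Hessian is a positive semidefinite term plus $O(\|R_A\|)=O(|\Delta|)$. Integrating along the segment proves the claim. ∎

Finally,
$$\text{deleting student $i$ changes $L$ by }\ \tfrac12S(\iota_i)-\Phi(z_i).\tag{5}$$

### A.3 Phase 1: The First Round

A *block* is an edge of the first matching or a single unmatched particle. Single blocks have clock $\infty$. Assume that, up to some time $T\le T_1$:

**(H)** All overlaps between different blocks, and all router-expert overlaps, are at most $\eta=\Lambda^4\varepsilon$ in size.

We show that they are in fact $O(\Lambda^3\varepsilon)$. By continuity, (H) then holds up to $T_1$.

By (K1), for a student $\alpha$ in block $A$, the other blocks contribute
$$-\tfrac92\sum_{\beta\notin A}(w_\alpha\cdot w_\beta)^2w_\beta+\tilde O(\varepsilon^3)\ \text{ to }\dot w_\alpha,\qquad\tilde O(\varepsilon^3)\ \text{ to }\dot v_\alpha.\tag{6}$$
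The inner product of either contribution with a vector of $A$ is $\tilde O(\varepsilon^3)$.

**Step 1: motion inside a block.** Let $A=\{\alpha,\beta\}$ and $x=-w_\alpha\cdot w_\beta$, with $\xi,\mathbf n$ as in Lemma 2. Assume for now that $x$ is at least half its running maximum. Then $x\gtrsim\varepsilon$ and $x\ge\eta^2$. Put $J_w=18\kappa(\xi)x^2$ and $J_v=6\kappa'(\xi)x^3$. Lemma 2 gives
$$\partial_gK=J_w+\tilde O(\varepsilon x^2),\qquad\partial_\xi K=-J_v+\tilde O(\varepsilon x^2),\qquad|\partial_{\mathbf n}K|\le Cx^2|\mathbf n| .$$
A term of $L$ that depends on an overlap $e\cdot e'$ moves $e$ along $e'-(e\cdot e')e$. Using $S''(0)>0$, we get for each student's $\iota$, and for $n_3,n_4$,
$$\tfrac d{dt}|\iota|\le-c|\iota|+Cx^2|\mathbf n|+\tilde O(\varepsilon^3),\qquad|\dot n_3|+|\dot n_4|\le C(|\iota_\alpha|+|\iota_\beta|)+Cx^2|\mathbf n|+\tilde O(\varepsilon^3).\tag{7}$$
Since $\iota(0)=0$, it follows that $|\iota|\lesssim\varepsilon x^2$. Apart from (6), a student $\alpha$ therefore moves by
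$$\dot w_\alpha=-J_w(w_\beta+xw_\alpha)+\cdots,\qquad\dot v_\alpha=J_v(v_\beta-\xi v_\alpha)+\cdots.\tag{8}$$
The dots are combinations of the four vectors of $A$ with coefficients $\tilde O(\varepsilon x^2)$. In the time variable $u=\int x^2dt$,
$$\frac{dx}{du}=18\nu_A\kappa(\xi)(1-x^2)+\tilde O(\varepsilon),\qquad\frac{d\xi}{du}=6\nu_A\kappa'(\xi)\,x(1-\xi^2)+\tilde O(\varepsilon).\tag{9}$$
Thus $x$ increases whenever $x\le3/4$, which justifies the assumption on $x$.

For a single student the same calculation gives $|\iota|\lesssim\varepsilon^3$, and its internal speed is $\tilde O(\varepsilon^3)$. We set $x=0$ for single blocks.

**Step 2: collapse.** By (1), the error-free solution of (9) from $(0,0)$ increases to $(1,1)$ without reaching it. Fix a constant $u_0$ at which its opening is at most $r_0/2$. By Gronwall's inequality, the true solution is within $\tilde O(\varepsilon)$ of it on $[0,u_0]$.

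Let $t_A^0$ be the time when $u=u_0$, and $t_A^-$ the time when $x=\varepsilon^{1/2}$. Up to $t_A^0$ we have $dx/du\ge c$ and $dx/du=\frac92\nu_A+O(x)+\tilde O(\varepsilon)$. Integrating $dt=du/x^2$ gives
$$t_A^-=(1+\tilde O(\varepsilon^{1/2}))t_A,\qquad t_A^0-t_A^-=O(\varepsilon^{-1/2}).$$
Apply (7) to $|n_3|+|n_4|+C'(|\iota_\alpha|+|\iota_\beta|)$ with $C'$ large. Since $\int x^2dt\le u_0$, we get $|\mathbf n|=O(\Lambda\varepsilon)$ up to $t_A^0$.

After $t_A^0$, Lemma 3 gives $|\Delta|\le r_0e^{-c(t-t_A^0)}+\tilde O(\varepsilon^2)$. This is $\tilde O(\varepsilon^2)$ from $t_A^+=t_A^0+C\log d$ onward.

At time $t_A^0$, orthonormalize $w_\beta,v_\beta,w_\alpha,v_\alpha$ in this order. Let $W$ be spanned by the first and third vectors and $V$ by the others. Since $1-x^2,1-\xi^2\ge c$, we have $\zeta=O(\Lambda\varepsilon)$ at that time. Item 2 of Lemma 3 keeps $|\mathbf n|\le C\zeta=O(\Lambda\varepsilon)$ up to $t_A^+$.

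After $t_A^+$ we have $\|\nabla^2\Phi\|\lesssim\varepsilon$ on the segment $[z,z']$, so (4) gives $|\dot p|\lesssim\varepsilon^3$. The vectors of $A$ therefore move by $\tilde O(\varepsilon^2)$ up to $T_1$.

By Lemma 1, the windows $[t_A^-,t_A^+]$ of different blocks are disjoint and ordered by their clocks.

**Step 3: overlaps between blocks.** Under (8), the largest absolute overlap of $A$ with a given vector grows at logarithmic rate at most
$$\psi_A=J_w(1-x)+J_v(1-\xi)+\tilde O(\varepsilon x^2).$$
This is $O(x^2)$ before $t_A^0$, and $O(|\Delta|^2)+\tilde O(\varepsilon)$ afterwards. Hence $\int_0^{t_A^+}\psi_A\,dt=O(1)$.

Take blocks $A,B$ with $t_A\le t_B$, and consider three time ranges.

*Before $t_A^-$.* Both blocks have $x\le\varepsilon^{1/2}$, so internal motion changes their mutual overlaps by $\tilde O(\varepsilon^{3/2})$. By (6), overlaps involving a router change by $\tilde O(\varepsilon^{3/2})$ in total. The current score of an edge $e$ between the blocks satisfies
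$$X_e(t)=X_e+\tfrac92\int_0^tX_e(t')^2dt'+\tilde O(\varepsilon^{3/2}).$$
The error-free solution is $\bar X_e(t)=X_e/(1-\frac92tX_e)$. The greedy rule gives $X_e<X_A$, and it gives $X_e<0$ if both blocks are single. By Lemma 1, $\varepsilon\lesssim|\bar X_e|\le C\Lambda^3\varepsilon$. Consequently
$$\tfrac92\int_0^t|\bar X_e|\,dt'=\big|\log(\bar X_e(t)/X_e)\big|=O(\log\Lambda),$$
and Gronwall's inequality yields
$$X_e(t)=\bar X_e(t)+\tilde O(\varepsilon^{3/2}).\tag{10}$$

*During $[t_A^-,t_A^+]$.* The forces (6) contribute $\tilde O(\varepsilon^{3/2})$. The rates $\psi_A,\psi_B$ cost a constant factor.

*After $t_A^+$.* Replace the vectors of $A$ by their values at $t_A^+$. By (K1), the force of $A$ on $B$ is $\tilde O(\varepsilon|\Delta_A|)=\tilde O(\varepsilon^3)$. Forces on $B$ from third blocks have inner product $\tilde O(\varepsilon^3)$ with these vectors. The rate $\psi_B$ costs one more constant factor, and after $t_B^+$ both blocks move by $\tilde O(\varepsilon^2)$.

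All overlaps in (H) are thus $O(\Lambda^3\varepsilon)$, and (H) holds up to $T_1$.

**Step 4: the centre of a dipole.** Let $A=\{i,j\}$ and let $a$ be missed. By (6), (8) and (9),
$$\frac d{dt}\,\frac{(w_i-w_j)\cdot w_a^\star}{\sqrt{1+x}}=\tilde O(\varepsilon^2).$$
By (10), this ratio equals $\sqrt2\,Y_{Aa}+\tilde O(\varepsilon^{3/2})$ at $t_A^-$. Integrate over the window and write $\mathbf e_a=(0,w_a^\star)$. This gives
$$p_A(T_1)\cdot\mathbf e_a=Y_{Aa}+\tilde O(\varepsilon^{3/2}).\tag{11}$$

At $T_1$, the change (5) is $3\kappa_1+\tilde O(\varepsilon)$ for a matched student and $-3\kappa_1+\tilde O(\varepsilon)$ for an unmatched one. This stays true as unmatched students are deleted. The first-round claim follows.

### A.4 The Three-Body Problem

Let $v^\star,\tilde v,w^\star,\tilde w$ be orthonormal. Put
$$z=(v^\star\cos\phi+\tilde v\sin\phi,\ w^\star\cos\theta+\tilde w\sin\theta),$$
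and define $z'$ likewise from $\phi',\theta'$. Write
$$\omega=\theta'-\theta,\quad\chi=\phi'-\phi,\quad\mathsf k(\phi)=\kappa(\cos\phi),\quad\mathsf j=-\mathsf k',\quad\mathsf f(\theta)=\cos^2\theta\sin\theta .$$
By Lemma 2, the loss $L_3=\frac12\|h(z)-h(z')-h(v^\star,w^\star)\|^2$ equals
$$L_3=9\kappa_1-6\mathsf k(\phi)\cos^3\theta+6\mathsf k(\phi')\cos^3\theta'-6\mathsf k(\chi)\cos^3\omega .$$
Its gradient flow is
$$\begin{aligned}\dot\theta&=18[\mathsf k(\chi)\mathsf f(\omega)-\mathsf k(\phi)\mathsf f(\theta)],&\dot\phi&=6[\mathsf j(\chi)\cos^3\omega-\mathsf j(\phi)\cos^3\theta],\\ \dot\theta'&=18[\mathsf k(\phi')\mathsf f(\theta')-\mathsf k(\chi)\mathsf f(\omega)],&\dot\phi'&=6[\mathsf j(\phi')\cos^3\theta'-\mathsf j(\chi)\cos^3\omega].\end{aligned}\tag{12}$$
A closed dipole has $L_3=3\kappa_1$. Deleting the second student lowers $L_3$ by
$$\mathcal G=3\kappa_1+6\mathsf k(\phi')\cos^3\theta'-6\mathsf k(\chi)\cos^3\omega .$$

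**Lemma 4.** *The polytope*
$$\mathcal D=\{0\le\theta\le\theta'\le\pi/2,\ \ 0\le\phi\le\phi',\ \ \phi+\phi'\le\pi\}$$
*is invariant under (12). Every trajectory starting in $\mathcal D$ with $\theta'>0$ and $L_3<3\kappa_1$ has $\mathcal G>0$ at all large times.*

*Proof.* *Invariance.* On the faces $\theta=0$, $\theta=\theta'$, $\theta'=\pi/2$, $\phi=0$ and $\phi=\phi'$, the signs in (12) show that the field points weakly inward. On $\phi+\phi'=\pi$ we have $\mathsf j(\phi)=\mathsf j(\phi')$, because $\kappa'$ is even. Hence $\dot\phi+\dot\phi'=6\mathsf j(\phi)(\cos^3\theta'-\cos^3\theta)\le0$ there.

*Limit points.* By (1),
$$\dot\theta'+\tfrac12\dot\theta\ge18\big[\tfrac3{16}\mathsf f(\theta')-\tfrac5{32}\theta'\big],$$
which is positive for small $\theta'>0$. So every limit point has $\theta'>0$. It is also a critical point with $L_3<3\kappa_1$. Thus, for some $P,P'\ge0$,
$$\mathsf k(\phi)\mathsf f(\theta)=\mathsf k(\chi)\mathsf f(\omega)=\mathsf k(\phi')\mathsf f(\theta')=P,\qquad\mathsf j(\phi)\cos^3\theta=\mathsf j(\chi)\cos^3\omega=\mathsf j(\phi')\cos^3\theta'=P'.$$
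If $P=0$, then $\theta'=\pi/2$ and $\{\theta,\omega\}=\{0,\pi/2\}$, which gives $L_3\ge3\kappa_1$. Hence $P>0$ and $\theta,\omega,\theta'\in(0,\pi/2)$.

*The first router is aligned.* Suppose $P'>0$ and put $\mathsf q=\mathsf j/\mathsf k$. Then $\mathsf q(\phi),\mathsf q(\chi),\mathsf q(\phi+\chi)$ equal $P'/P$ times $\tan\theta,\tan\omega,\tan(\theta+\omega)$. It follows that $\mathsf q(\phi+\chi)>\mathsf q(\phi)+\mathsf q(\chi)$. On the other hand,
$$\Big(\log\frac{\mathsf q(t)}t\Big)'=\cot t-\frac1t+\sin t\,\Big(\frac{\kappa'}\kappa-\frac{\kappa''}{\kappa'}\Big)(\cos t).$$
For $t\le\pi/2$ we have $\kappa\ge1/4$ and $\kappa''\ge0$, so this is at most $-t/3+t/4<0$. For $\pi/2\le t<\pi$, (1) bounds it by $-2/\pi+1/3+256/972<0$. So $\mathsf q(t)/t$ decreases and $\mathsf q$ is subadditive, a contradiction. Therefore $P'=0$, $\phi=0$ and $\chi=\phi'$.

*The gain is positive.* We now have $\mathsf f(\theta)\le\mathsf f(\omega)=\mathsf f(\theta')$. The function $\mathsf f$ is strictly unimodal, with its peak at $\sin^2=1/3$. The peak lies between $\omega$ and $\theta'$, and so $\theta\le\omega$. Hence $\theta'\le2\omega<\pi/2$ and $\mathsf f(2\omega)\le\mathsf f(\omega)$. This says
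$$2\cos^2(2\omega)/\cos\omega\le1 .$$
The left side decreases on $[0,\pi/4]$ and equals $0.9248/\sqrt{0.84}>1$ at $\sin\omega=0.4$. Thus $\sin\omega>0.4$.

The equation $\mathsf f(\omega)=\mathsf f(\theta')$ reads $\sin^2\omega+\sin\omega\sin\theta'+\sin^2\theta'=1$, so $\sin\theta'<0.74$. Therefore
$$\cos^3\omega-\cos^3\theta'<0.77-0.30,\qquad\mathcal G\ge3\kappa_1-6\kappa_1\cdot0.47>0 .$$
This holds at every limit point, which proves the lemma. ∎

### A.5 Phase 2: The Second Round

Put $\rho=\varepsilon^{9/10}$. For a pair $B$ and a teacher $b$, write $y_{Bb}=p_B\cdot\mathbf e_b$ and $s_{Bb}=\Delta_B\cdot\mathbf e_b$.

Time after $T_1$ splits into *quiet periods* and *captures*. Call $(B,b)$ *live* if $B$ is a dipole, $b$ is missed, and neither has taken part in a capture. The capture of a live $(A,a)$ begins when $|y_{Aa}|$ reaches $\rho$. We prove the following by induction.

**(I)** In a quiet period, all openings are $\tilde O(\varepsilon^2)$, and each dipole centre is within $\Lambda^6\varepsilon$ of its value at $T_1$. There is one exception. For the live $(A,a)$ with the smallest clock, $|y_{Aa}|$ grows to $\rho$ and $|\Delta_A|$ to $O(\rho^2)$.

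**(II)** A capture lasts $O(\rho^{-2})$. It ends with one student of $A$ deleted and the other within $\tilde O(\varepsilon^2)$ of teacher $a$. All other openings stay $\tilde O(\varepsilon^2)$, and all other centres move by $\tilde O(\varepsilon^{6/5})$.

The hidden powers of $\Lambda$ do not grow with the number of steps. Each step starts from the explicit bound in (I), and displacements add over at most $N$ captures. By (5), no student is deleted while its pair has a small opening and small outside overlaps.

**Quiet periods.** Suppose that all openings are at most $\Lambda\rho^2$, and that all $\iota$'s and overlaps between blocks are at most $2\rho$. The conclusions below improve these bounds. On the segment $[z,z']$ of a pair $B$, (K1) gives
$$\nabla\Phi^o=-\tfrac92\sum_by_{Bb}^2\mathbf e_b+\tilde O(\rho^3),\qquad\nabla^2\Phi=-9\sum_by_{Bb}\mathbf e_b\mathbf e_b^\top+\tilde O(\rho^2).$$
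The sums run over the teachers not yet recovered. Pairs enter only the error terms, because their two contributions cancel up to the opening. For a dipole, (2)–(4) give
$$\dot s_{Bb}=-2\lambda s_{Bb}+9y_{Bb}^2+\tilde O(\rho^3),\qquad\dot p_B=\tfrac92\sum_by_{Bb}s_{Bb}\mathbf e_b+\tilde O(\rho^4).\tag{13}$$
For a live pair, dropping the indices,
$$\frac d{dt}\Big(y+\frac{9ys}{4\lambda}\Big)=\Gamma y^3+\tilde O(\rho^4),\qquad\Gamma=\frac{81}{4\lambda}=\frac9{8\kappa_1}.$$
Integrate up to a time $t\lesssim\varepsilon^{-2}$, using (11), and using (II) for earlier captures. This gives
$$y(t)=Y+\Gamma\int_{T_1}^ty^3dt'+\tilde O(\varepsilon^{6/5}).$$
Since $y^3$ is increasing, $y$ lies between the solutions of $\dot y=\Gamma y^3$ started from $Y\pm\tilde O(\varepsilon^{6/5})$. The blow-up time from $Y$ is $1/(2\Gamma Y^2)=\tau$.

Hence the live pair with the smallest clock reaches $\rho$ at time $(1+\tilde O(\varepsilon^{1/5}))\tau_{Aa}$. By the gaps in Lemma 1, every other live coordinate is $O(\Lambda^5\varepsilon)$ until then. By (13) and (II), all remaining components of a centre move by $\tilde O(\varepsilon^{6/5})$ in total. Lemma 3 bounds the openings.

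This proves (I). It also proves the plateau claim and shows that captures follow the second matching. Finally, (13) keeps $s_{Aa}-9y_{Aa}^2/(2\lambda)=\tilde O(\varepsilon^2)$.

**Captures.** Let the capture of $(A,a)$ begin at $t_0$. Label the two students so that $y=y_{Aa}>0$. Orthonormalize the two halves of $p_A(T_1)$ against $v_a^\star,w_a^\star$ and each other, obtaining $\tilde v,\tilde w$. Put
$$\mathcal P=\operatorname{span}(v_a^\star,\tilde v)\times\operatorname{span}(w_a^\star,\tilde w).$$
A subscript $\perp$ denotes the component orthogonal to $\mathcal P$. Initially $|p_\perp|\le\Lambda^7\varepsilon$.

As long as $z,z'$ stay within $\Lambda^9\varepsilon$ of $\mathcal P$, their $\iota$'s and their overlaps with particles outside $A\cup\{a\}$ are $\tilde O(\varepsilon)$. Lemma 3 and (4) then give every other pair opening $\tilde O(\varepsilon^2)$ and centre speed $\tilde O(\varepsilon^3)$. Over a time $O(\rho^{-2})$ this is the last assertion of (II).

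Let $\Phi^{\rm ext}$ be the potential of those outside particles. By (K1), on $[z,z']$,
$$|\nabla\Phi^{\rm ext}|\lesssim\varepsilon^2,\qquad|\nabla^2\Phi^{\rm ext}\Delta|\lesssim\varepsilon|\Delta_\perp|+\varepsilon^2|\Delta|.\tag{14}$$
For the second bound, the leading part of the Hessian acts along the vectors $\mathbf e_b$, $b\neq a$. Their projections on $\mathcal P$ are $\tilde O(\varepsilon)$.

*Step 1: growth to a constant.* Consider the conditions
$$\tfrac12\le\frac{2\lambda s}{9y^2}\le2,\qquad|\Delta|\le C'y^2,\qquad|p-p(T_1)|\le2y .$$
They hold at $t_0$ for a large absolute $C'$. While they hold and $y\le\gamma_0$, a small absolute constant, (2)–(4) and (14) give
$$\dot s=-2\lambda s+9y^2+O(y^3)+\tilde O(\varepsilon^2),\qquad\dot p=\tfrac92ys\,\mathbf e_a+O(y^4)+\tilde O(\varepsilon y^2).$$
Lemma 3 gives $\frac d{dt}|\Delta|\le-c|\Delta|+Cy^2$, with $C$ independent of $C'$. Since $y\ge\rho$, these estimates preserve the three conditions, and $\dot y=\Theta(y^3)$. So $y$ reaches $\gamma_0$ at a time $t_1=t_0+O(\rho^{-2})$.

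*Step 2: distance from $\mathcal P$.* Write the potential of teacher $a$ as $-\frac32(z\cdot\mathbf e_a)^3+E(z)$. The cubic term has no normal gradient. By (K2), the normal gradient of
$$\tfrac12\|h(z)-h(z')\|^2+E(z)-E(z')$$
vanishes when $p_\perp=\Delta_\perp=0$. The first summand vanishes to second order at $\Delta=0$, and $\|D^jE\|=O(y^{4-j})$. So the second derivative of this function in $p$ is $O(y^3)$, and its mixed derivative in $p,\Delta$ is $O(y^2)$.

Expanding in $p_\perp,\Delta_\perp$, and using (2) and (14), we obtain
$$\begin{aligned}\tfrac d{dt}|\Delta_\perp|&\le-c|\Delta_\perp|+Cy^2|p_\perp|+\tilde O(\varepsilon^2),\\ |\dot p_\perp|&\le Cy^3|p_\perp|+\big(Cy^2+\tilde O(\varepsilon)\big)|\Delta_\perp|+\tilde O(\varepsilon^2y^2).\end{aligned}$$
While $|p_\perp|\le\eta'=\Lambda^8\varepsilon$, the first line gives
$$|\Delta_\perp|\le C\rho^2e^{-c(t-t_0)}+Cy^2\eta'+\tilde O(\varepsilon^2).$$
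We have $\int y^3dt=O(\gamma_0)$ and $\int y^2dt=O(\log d)$. So the second line integrates to at most $C\gamma_0\eta'+\tilde O(\varepsilon^{6/5})<\eta'/2$. The pair thus stays within $O(\eta')$ of $\mathcal P$ up to $t_1$.

*Step 3: entry into $\mathcal D$.* Define the four angles by projecting $z,z'$ onto $\mathcal P$. By (K2), the distance from $\mathcal P$ affects the tangential gradient only at second order. The angles therefore satisfy (12) up to $\tilde O(\varepsilon^2)$, with each right side multiplied by its entry of $M$ or $M'$. Call the two router entries $\mu,\mu'$. They equal $1+\tilde O(\varepsilon)$.

At $t_0$ we have $\phi,\phi'=\pi/2+\tilde O(\varepsilon)$. By Step 1,
$$\cos\theta'=\Theta(y),\qquad\cos\theta-\cos\theta'=\Theta(y^2),\qquad\chi=O(y^2),\qquad \phi=\pi/2+O(y).$$
Whenever $\chi\le0$, (12) gives $\dot\chi\ge-\tilde O(\varepsilon^2)$. Also
$$\frac d{dt}\Big(\frac\phi\mu+\frac{\phi'}{\mu'}\Big)=6\big[\mathsf j(\phi')\cos^3\theta'-\mathsf j(\phi)\cos^3\theta\big]+\tilde O(\varepsilon^2)\le-cy^4+O(y^5)+\tilde O(\varepsilon^2).$$
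Hence at $t_1$ the angles are within $\tilde O(\varepsilon^{1/5})$ of $\mathcal D$.

By (14),
$$\dot L_3\le-\tfrac12(|\dot z|^2+|\dot z'|^2)+\tilde O(\varepsilon^4).$$
Since $L_3(t_0)=3\kappa_1+O(\rho^4)$ and $\dot y=\Theta(y^3)$, we get $L_3(t_1)\le3\kappa_1-2c_1$ for an absolute $c_1>0$. So the state at $t_1$ is within $\tilde O(\varepsilon^{1/5})$ of the fixed compact set
$$\mathcal C=\mathcal D\cap\{\theta'\ge1,\ L_3\le3\kappa_1-c_1\}.$$

*Step 4: deletion and recovery.* By Lemma 4, continuous dependence and a finite cover of $\mathcal C$, there are absolute constants $T_2,c_2>0$ with the following property. Every trajectory of (12) from $\mathcal C$ has $\mathcal G\ge c_2$ on some interval of length one inside $[0,T_2]$.

Over such a bounded time, Gronwall's inequality keeps the true trajectory within $\tilde O(\varepsilon^{1/5})$ of one of these, until a deletion occurs. Its distance from $\mathcal P$ grows by at most a constant factor. A deletion in $A$ changes $L$ and $L_3$ by the same amount, up to $\tilde O(\varepsilon^3)$. So the routine makes a deletion by time $t_1+T_2$.

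In $\mathcal D$, deleting the first student would leave loss $6\kappa_1+6\mathsf k(\phi')\cos^3\theta'>3\kappa_1$. It is therefore the second student that is deleted. The remaining loss $6\kappa_1-6\mathsf k(\phi)\cos^3\theta$ is below $3\kappa_1-c_1/2$, so
$$\cos\theta>2^{-1/3}>0.79.$$
The survivor is not deleted, because that would raise this loss to $3\kappa_1$.

The survivor also has $\cos\phi\ge-\tilde O(\varepsilon^{1/5})$. It now follows (9) with $\nu_A=1$, $x=\cos\theta$ and $\xi=\cos\phi$, and reaches opening $r_0$ in bounded time. Lemma 3 then keeps it within $O(\eta')$ of $\mathcal P$, and brings the opening to $\tilde O(\varepsilon^2)$ in time $O(\log d)$. The bound $\Lambda^9\varepsilon$ is never reached, and (II) follows.

### A.6 Completing the Proof

Captures continue until no live pair remains. There are two cases.

Suppose $q\ge k-r$, which is the condition $m\ge2k-r+\ell$. Then every particle ends in a pair. Let $D$ be the largest opening. By (K1), $F\lesssim\varepsilon D$, so Lemma 3 gives $\dot D\le-cD$. By (4), the centres have speed $\tilde O(D^2)$, so they converge and the overlap bounds persist. The loss is at most $CN^2D^2$ and tends to zero exponentially. Each teacher is the limit of its partner, and the unused dipoles close far from all teachers.

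Suppose $q<k-r$. Then only $r+q$ students remain, each paired with a teacher. All overlaps between blocks are $O(D)$, so $F=O(ND^2)$. Lemma 3 keeps every student at its teacher forever. ∎

## B Proof of Theorem 2

Let $\Psi(x)=\Pr(Z>x)$, and lower a threshold $x$ from $\infty$ to $0$. Let $n(x)$ count the free students and $r(x)$ the matched teachers. Given the past, the scores between free vertices are independent and conditioned to be at most $x$. Put
$$\mathsf a(x)=-\log(1-\Psi(x/2)),\qquad\mathsf b(x)=-\log(1-\Psi(x)).$$
Then $(n,r)$ is a Markov chain with transitions
$$(n,r)\to(n-2,r)\ \text{ at rate }\tbinom n2\,d\mathsf a,\qquad(n,r)\to(n-1,r+1)\ \text{ at rate }n(k-r)\,d\mathsf b .$$
The first two estimates below follow the standard arguments for Kingman's coalescent (Kingman, 1982). The third is a fluid limit in the manner of Kurtz (1970).

**Tail of $\ell$.** The total $\mathsf a$-time is $\log2$. The time spent at level $n$ is dominated by an exponential variable of rate $\binom n2$. Apply Chernoff's bound with parameter $\frac12\binom j2$ to the sum of these variables over $n\ge j$. Since $(1-u)^{-1}\le e^{2u}$ for $u\le1/2$,
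$$\Pr(\ell\ge j)\le2^{-j(j-1)/4}\exp\Big(\sum_{n\ge j}\tbinom j2\big/\tbinom n2\Big)=2^{-j(j-1)/4}e^j .$$

**Bounds independent of $m$.** By Jensen's inequality, $d\,\mathbb En/d\mathsf a\le\mathbb En-(\mathbb En)^2$. Hence $\mathbb En(x)\le1/\Psi(x/2)$. The Gaussian tail estimates then give, for $x\ge1$,
$$\mathbb E\,r(x)\le Ck\int_x^\infty ue^{-3u^2/8}du\le\frac{Ck\,\Psi(x)}{\Psi(x/2)}.\tag{15}$$

Use $s=k\,\mathsf b(x)$ as time and put $n_k=\frac12k^{1/4}(4\pi\log k)^{3/8}$. Since $\Psi(x/2)\sim2(\sqrt{2\pi}\,x)^{-3/4}\Psi(x)^{1/4}$, we have $n_k\mathsf a\to s^{1/4}$. The convergence is uniform on bounded intervals, by monotonicity.

The final count satisfies $r\le r(x)+n(x)$. Taking $s=1$ gives $\mathbb Er=O(n_k)=o(k)$. At $x=1$ the number of free students is bounded in probability. With probability tending to one, each is afterwards matched at rate at least $k/2$, over a $\mathsf b$-interval of constant length. Thus $\Pr(\ell=0)\to1$.

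**Fluid limit.** Let $U=n_k/n$, stopped when it exceeds a large constant. Since $m\ge k$, we have $U(0)\to0$. The compensator of $U$ is
$$\int\frac{n-1}{n-2}\,d(n_k\mathsf a)+\int\frac n{n-1}\Big(1-\frac rk\Big)U\,ds .$$
The jumps of $U$ are $O(1/n_k)$, so its martingale part has vanishing variance on any fixed interval $[0,s_1]$. Therefore $U(s)=s^{1/4}+\int_0^sU+o(1)$, uniformly in probability. Gronwall's inequality gives
$$U(s)\to U_\infty(s)=e^s\int_0^{s^{1/4}}e^{-t^4}dt .$$
A stopping level above $U_\infty(s_1)+1$ is reached with vanishing probability.

Fix $s_0>0$. The number of teacher matches in $[s_0,s_1]$, divided by $n_k$, has compensator $\int(1-r/k)U^{-1}ds$ and vanishing martingale variance. It therefore converges to $\int_{s_0}^{s_1}U_\infty^{-1}ds$.

By (15), the matches before $s_0$ have mean $O(n_ks_0^{3/4})$. The matches after $s_1$ number at most $n_k/U(s_1)$. Letting $s_0\to0$ and $s_1\to\infty$ gives
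$$\frac r{n_k}\to\int_0^\infty\frac{ds}{U_\infty(s)}$$
in probability. This is the claim $r/r_k\to1$. ∎
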